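# The One-Machine Relaxation of the Flowshop Scheduling Polyhedron with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ríos-Mercado and Bard studied two mixed-integer models of the permutation flowshop with sequence-dependent setup times. One is built on the traveling salesman polytope and the other on the precedence variables of Srikar and Ghosh. This paper determines how good the makespan bound becomes when every machine is convexified exactly, an operation that subsumes all of their facets and cuts. Setup times are assumed to obey the triangle inequality.

For the first model, with $m$ machines and symmetric setups, the worst ratio of the optimum to this bound is $\sqrt m\,\exp(\Theta(\sqrt{\log m\log\log m}))$. It therefore exceeds the $O(\sqrt m)$ known without setups by more than any power of $\log m$. The proof gives a randomized $m^{1/2+o(1)}$-approximation algorithm for symmetric setups. Without symmetry the ratio is $\Theta(m)$. For the second model, with $n$ jobs, symmetric setups and fixed $m\ge2$, it is $\Theta(n^{1-1/m})$.

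**Keywords:** flowshop scheduling, setup times, integrality gap, traveling salesman polytope, linear ordering polytope, last passage percolation

## 1 Introduction

We consider $n$ jobs that must pass through $m$ machines in a common sequence. Between two jobs, each machine needs a setup whose length depends on both jobs and on the machine. The goal is to finish as early as possible. This is the sequence-dependent setup time (SDST) flowshop.

Ríos-Mercado and Bard [11] observed that the linear programming bounds for this problem are weak, and they set out to strengthen two formulations. For model A they lifted the facets of the asymmetric traveling salesman (ATSP) polytope. For model B they lifted the facets of the polytope of precedence vectors. For both they derived mixed-integer cuts. Each of these inequalities can be justified by looking at one machine.

Our question is what this approach would achieve if it were completed. Suppose that *every* inequality valid for a single machine is added. How far can the bound still be from the optimal makespan, and does the choice of model matter?

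We answer this under the triangle inequality, which [11] also assumes. Model B can remain off by a factor of order $\sqrt n$ on two machines, while model A is never off by more than $m$. The main result concerns model A with symmetric setups, where the worst factor is
$$\sqrt m\;e^{\Theta(\psi(m))},\qquad \psi(m)=\sqrt{\ln m\,\ln\ln m}.$$
Without setups, a random sequence is within $O(\sqrt m)$ of the bound. Setups force a good sequence to keep similar jobs together, so it can only be shuffled hierarchically. We show that the loss at each level of the hierarchy is real and that these losses multiply. The result is asymptotic, and we do not determine the constant in the exponent.

Section 2 defines the relaxations, Section 3 reviews earlier work, and Section 4 collects the tools that we quote. Models A and B are treated in Sections 5 and 6.

## 2 Mathematical Formulation

### 2.1 Notation

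The machines are $I=\{1,\dots,m\}$ and the jobs are $J=\{1,\dots,n\}$. Job $0$ is a dummy that represents the initial state. The processing times $p_{ij}$ and setup times $s_{ijk}$ are nonnegative.

*Triangle inequality:* All instances in this paper satisfy
$$s_{ijl}\le s_{ijk}+s_{ikl}\qquad i\in I,\ j\in J\cup\{0\},\ k,l\in J.\tag{1}$$
An instance is *symmetric* if $s_{ijk}=s_{ikj}$ for all $i\in I$ and $j,k\in J$. Different machines may have unrelated setup times.

A sequence is written $\sigma=(\sigma_1,\dots,\sigma_n)$, with $\sigma_0=0$. A setup may be performed before the job arrives. Unwinding the recursion for the earliest completion times gives the makespan
$$C(\sigma)=\max_{1\le i_0\le\dots\le i_n\le m}\ \sum_{t=1}^n\Big(s_{i_{t-1}\sigma_{t-1}\sigma_t}+\sum_{i=i_{t-1}}^{i_t}p_{i\sigma_t}\Big).\tag{2}$$
Put $C^*=\min_\sigma C(\sigma)$ and $\mathrm{load}_i(\sigma)=\sum_t(s_{i\sigma_{t-1}\sigma_t}+p_{i\sigma_t})$. As in [11], let $B_{ij}=\max\{s_{i0j},B_{i-1,j}+p_{i-1,j}\}$, where $B_{0j}=p_{0j}=0$.

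### 2.2 Formulations A and B

In model A, $x_{jk}=1$ when $k$ directly follows $j$ in the tour $(0,\sigma_1,\dots,\sigma_n)$. In model B, $x_{jk}=1$ when $j$ comes anywhere before $k$, so that $x_{kj}=1-x_{jk}$. The vector $y_i=(y_{ij})_{j\in J}$ holds the starting times on machine $i$.

For $F\in\{A,B\}$, let $S_F^i$ be the set of triples $(x,y_i,C_{\max})$ in which $x$ encodes a sequence in model $F$ and
$$y_{ij}+p_{ij}+s_{ijk}\le y_{ik}+A_i(1-x_{jk})\qquad j,k\in J,\ j\ne k,\tag{3.1}$$
$$B_{ij}\le y_{ij}\le C_{\max}-\sum_{i'\ge i}p_{i'j}\qquad j\in J.\tag{3.2}$$
The constants $A_i$ are part of the data and must be large enough to admit the earliest schedule of every sequence. Our upper bounds do not depend on them. Our examples work for all sufficiently large values.

The *one-machine relaxation* $Q_F$ consists of the points $(x,y,C_{\max})$ such that $(x,y_i,C_{\max})\in\mathrm{conv}(S_F^i)$ for every $i$ and
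$$y_{ij}+p_{ij}\le y_{i+1,j}\qquad i<m,\ j\in J.\tag{3.3}$$
It satisfies every facet of the sequencing polytope. It also satisfies the mixed-integer cuts (22) and (34) of [11] and their complemented form, since these are valid for $S_F^i$. Let $L_F\le C^*$ be the minimum of $C_{\max}$ over $Q_F$.

**Lemma 1** *In either model, $L_F\ge s_{i0j}$ and $L_F\ge\sum_{i'}p_{i'j}$ for all $i,j$, and each machine $i$ has a sequence with $\mathrm{load}_i\le L_F$. In model A there is a single distribution on sequences with $E\,\mathrm{load}_i\le L_A$ for all $i$.*

**Proof:** The first two bounds follow from (3.2). Adding (3.1) along the sequence and using (3.2) shows that $\mathrm{load}_i\le C_{\max}$ on $S_F^i$, which gives the third. In model A the load is an affine function of $x$, so this inequality holds throughout $Q_A$. Now write an optimal $x$ as a convex combination of tours. ■

### 2.3 Model Comparison

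The *gap* of a model on a class of instances is the supremum of $C^*/L_F$ over the instances with $C^*>0$. For model A we fix $m$ and allow any $n$.

| Model | Setup times | Gap | Source |
|---|---|---|---|
| A, B | zero | $O(\sqrt m)$ | [9] and Lemma 1 |
| A | symmetric | $\sqrt m\,e^{\Theta(\psi(m))}$ | Theorems 2 and 3 |
| A | general | between $m/3$ and $m$ | Theorem 1 |
| B | symmetric, $m\ge2$ fixed | $\Theta(n^{1-1/m})$ | Theorem 4 |

Table 1: *Gaps of the one-machine relaxations under (1)*

## 3 Related Research

*Formulations:* Model B is due to Srikar and Ghosh [13]. Its sequencing polytope is the linear ordering polytope [5]. The two models are compared computationally in [12]. Intersecting the hulls of subproblems is the principle behind Lagrangean decomposition [6]. We know of no earlier worst-case analysis of this bound for either model.

*Approximation:* Without setups, Potts, Shmoys and Williamson [10] showed that the optimum can be $\Omega(\sqrt m)$ times the largest machine load or job length. Nagarajan and Sviridenko [9] proved the matching upper bound by relating a random sequence to longest increasing subsequences. We use this connection in Section 5.2.

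When all machines share one symmetric setup matrix, one obtains the routing flowshop. Yu and Zhang [14] gave an $O(m^{2/3})$-approximation for it. Theorem 2 lowers the exponent to $1/2+o(1)$ and allows a different matrix on each machine.

*Last passage percolation:* Ganguly, Ginsburg and Nam [4] found that independent weights with inverse-square tails give increasing paths heavier than the second moment suggests. Baslingker, Spivak and Virág [1] determined the exact order. Proposition 2 borrows the strategy of [4], also used in [1], of inserting lighter points near the diagonals between heavier ones at a second-order cost. Their theorems do not apply directly, because in our setting one coordinate is arranged by an adversary and may contain repetitions. The summation over scales in Proposition 1 is also familiar from this literature (e.g., see [7]).

## 4 Probabilistic Background

**Lemma 2** (Chekuri, Vondrák and Zenklusen [2]) *Given a point $x$ of the spanning tree polytope, one can sample a spanning tree $T$ in polynomial time with the following property. For edge weights $a_e\in[0,1]$ with $\sum_ea_ex_e\le1$, and for $\tau\ge1$,*
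$$\Pr\Big[\sum_{e\in T}a_e\ge\tau\Big]\le(e/\tau)^\tau .$$

**Lemma 3** (McDiarmid [8]) *Let $X$ be a function of $G$ independent variables, and suppose that changing one variable changes $X$ by at most $N$. Then $\Pr[X\le EX-\tau]\le\exp(-2\tau^2/(GN^2))$ for $\tau\ge0$.*

We also use the chain rule for entropy $H$, with natural logarithms, and a standard property of Poisson processes. If regions are inspected in turn, each chosen from what was seen earlier, then the process on the uninspected part is conditionally still Poisson with the same intensity.

For sets of integers, $T<T'$ means that every element of $T$ is smaller than every element of $T'$.

## 5 Results for Formulation A

### 5.1 General Setup Times

**Theorem 1** *Under (1), the gap of model A lies between $m/3$ and $m$.*

**Proof:** By Lemma 1, some $\sigma$ has $\sum_i\mathrm{load}_i(\sigma)\le mL_A$. By (2), this sum is at least $C(\sigma)$.

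For the lower bound, take $n=m+1$ with zero processing times and zero initial setups. For $j,k\in J$, let $s_{ijk}$ equal $m$ if $j>k$, equal $1$ if $j\le i<k$, and equal $0$ otherwise. Forward setups are additive and backward setups are maximal, so (1) holds. The sequence $(1,\dots,n)$ has makespan $m$, and every other sequence contains a backward step. Thus $C^*=m$.

Write $[\cdot]$ for an indicator. The set $S_A^i$ contains

- the sequence $(1,\dots,n)$, with $y_{ij}=[j>i]$ and $C_{\max}=1$;
- its reverse, with $y_{ij}=(n-j)m+(m^2-1)[j\le i]$ and $C_{\max}=2m^2$.

Combine these points with weights $1-m^{-2}$ and $m^{-2}$. The result does not depend on $i$, so (3.3) holds, and it has $C_{\max}\le3$. ■

### 5.2 Symmetric Setup Times: The Upper Bound

Let $m\ge3$. Define $\bar L$ as the least $L$ that is at least every $s_{i0j}$ and every $\sum_ip_{ij}$, and for which some $x$ in the spanning tree polytope of the complete graph on $J$ satisfies
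$$\sum_jp_{ij}+\sum_{j<k}s_{ijk}x_{jk}\le L\qquad i\in I.$$
This linear program can be solved in polynomial time. A Hamiltonian path is a spanning tree, so $\bar L\le L_A$ by Lemma 1.

> **Procedure** `Shuffle()`
>
> *Input:* A symmetric instance.
>
> *Output:* A sequence.
>
> Step 1. Compute $\bar L$ and $x$. Sample trees by Lemma 2 until one has $s_i$-weight at most $8\ln(2m)\bar L$ for every $i$. Renumber the jobs in depth-first order of this tree. Scale time so that $(2+16\ln(2m))\bar L=1$.
>
> Step 2. The *mass* of a segment of $(1,\dots,n)$ is the total of its processing times and internal setups over all machines. From left to right, cut $(1,\dots,n)$ into maximal segments of mass at most $1$.
>
> Step 3. Let $d=\lceil e^{\psi(m)}\rceil$ and $h=\lceil\log_d(2m)\rceil$. Place the segments, in order, at the first leaves of a complete $d$-ary tree of height $h$.
>
> Step 4. Permute the children of every node uniformly and independently. Output the segments in the resulting order.

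Figure 1: *Procedure for rounding the relaxation*

By symmetry and (1), every spanning tree has $s_i$-weight at least $s_{ijk}$. Hence $s_{ijk}\le\bar L$, and Lemma 2 shows that each trial in Step 1 succeeds with probability at least $1/2$. After scaling, all job lengths and all loads of $(1,\dots,n)$ are at most $1$. The total mass is at most $m$, and the union of two consecutive segments has mass greater than $1$. So there are at most $2m$ segments, as Step 3 requires.

Suppose that some machines are each assigned to one leaf, independently of Step 4. Call machines $i_1<\dots<i_q$ a *chain* if their leaves are distinct and occur in this order after Step 4.

**Proposition 1** *For an absolute constant $c_0$ and every assignment, the expected size of a longest chain is at most $(c_0\ln m)^h\sqrt m+1$.*

**Proof:** Fix an internal node $u$ and an interval $I'\subseteq I$. Suppose that $N\ge1$ machines of $I'$ are assigned below $u$, and label each by the corresponding child of $u$.

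For each integer $0\le a\le\log_2N$, mark every $2^a$-th machine of each label. There are at most $N2^{-a}$ marks. Let $R_a$ be the largest number of marks whose labels are distinct and follow the shuffled order of the children. A union bound gives
$$\Pr[R_a\ge q]\le\frac{(N2^{-a})^q}{(q!)^2}\le\Big(\frac{e^2N2^{-a}}{q^2}\Big)^q .$$
Thus $R_a\le e^2\sqrt{N2^{-a}}+5\ln m$, except with probability $m^{-10}$. There are fewer than $4m$ internal nodes. So with probability at least $1-1/m$, this bound holds for all $u$, $I'$ and $a$. Assume that it does.

Give the children of $u$ disjoint subintervals of $I'$, arranged in the shuffled order. Let $N_c$ count the label $c$ in the subinterval of child $c$. If $2^a\le N_c<2^{a+1}$, that subinterval contains a mark of scale $a$ with label $c$. Therefore
$$\sum_c\sqrt{N_c}\le\sum_a2^{(a+1)/2}R_a\le c_0\ln m\,\sqrt N .$$
A chain below $u$ splits into chains below the children, which occupy such subintervals. By induction, a chain in $I'$ below a node of height $l$ has size at most $(c_0\ln m)^l\sqrt N$; at a leaf it has at most one element. Finally, the exceptional event adds at most $1$ to the expectation. ■

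**Theorem 2** *On symmetric instances satisfying (1), `Shuffle()` runs in expected polynomial time, and its output has expected makespan at most*
$$\sqrt m\;e^{(2+o(1))\psi(m)}\,\bar L .$$
*The $o(1)$ term depends only on $m$, and $\bar L\le L_A\le C^*$.*

**Proof:** The initial setup in (2) is at most $1$. We sort the other terms into $h+1$ classes.

One class consists of the terms internal to segments. For a leaf $u$, let $a_{iu}$ be the share of machine $i$ in the mass of its segment. Then $\sum_ia_{iu}\le1$ and $\sum_ua_{iu}\le1$.

A setup from $j$ to a job $k$ in another segment is charged to the highest node $u$ that contains $j$ but not $k$. Each node is charged at most once, and each of the $h$ possible heights forms a class. Here let $a_{iu}$ be the sum of $s_{i,j',j'+1}$ over the pairs $j',j'+1$ that both lie below the parent of $u$. Symmetry and (1) give $s_{ijk}\le a_{iu}\le1$. Over the nodes of one height, $\sum_ua_{iu}\le d$.

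The contribution of each class to (2) is thus at most
$$Z=\max\sum_u\min\Big\{1,\sum_{i\in I_u}a_{iu}\Big\}.$$
Here $u$ ranges over the nodes of one height. The maximum is over possibly empty machine intervals $I_u$ such that $\max I_u\le\min I_{u'}$ whenever $u$ precedes $u'$ after Step 4.

For the analysis only, assign the machines independently, sending $i$ to a fixed leaf below $u$ with probability $a_{iu}/d$. Condition on Step 4 and take maximizing intervals. The probability that some machine of $I_u$ is sent below $u$ is at least
$$1-\exp\Big(-\frac1d\sum_{i\in I_u}a_{iu}\Big)\ge\frac1{2d}\min\Big\{1,\sum_{i\in I_u}a_{iu}\Big\}.$$
Taking one such machine for each $u$ that has one gives a chain. By Proposition 1, the expected makespan is at most
$$1+2d(h+1)\big((c_0\ln m)^h\sqrt m+1\big).$$
Both $d$ and $(c_0\ln m)^h$ are $e^{(1+o(1))\psi(m)}$. Undoing the scaling multiplies the bound by $O(\ln m)\bar L$. ■

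If all machines have the same setup matrix, taking $x$ to be a minimum spanning tree shows that $\bar L$ also bounds non-permutation schedules from below. A return to the depot adds at most $\bar L$. This gives the consequence for the routing flowshop mentioned in Section 3.

### 5.3 Symmetric Setup Times: The Lower Bound

We will arrange the jobs in trees and use two groups of machines. The first penalizes any sequence that enters the nodes of the trees too often. Every other sequence is roughly hierarchical, and the second group gains a factor against it at each level. Proposition 2 supplies the gain for one level.

Throughout this subsection, $r$ is a sufficiently large multiple of $128$, and
$$h=r^2/16,\quad D=r^{2h},\quad w=r^{h/512},\quad z=w^4,\quad \kappa=2D^3r^2\ln r,\quad b=r^{1/5}\sqrt\kappa .$$
The first four are integers.

Let $\Pi$ be a Poisson process on $(0,1)\times\{1,\dots,D\}\times(0,D^3]$. Its intensity is the product of Lebesgue measure, the uniform probability measure, and Lebesgue measure. A point $(\eta,c,\xi)$ has *weight*
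$$v(\xi)=\Big\lceil\sqrt{D^3/\max\{\xi,1/z\}}\Big\rceil\le D^2 .$$
Integration gives
$$E\sum_\Pi v(\xi)^2\le4D^3\big(1+\ln(zD^3)\big)\le\kappa.\tag{4}$$

**Proposition 2** *Let $t\in\{1,\dots,z\}$. Fix a string of length $tD$ over $\{1,\dots,D\}$ in which no letter occurs more than $z$ times. Let $n_c(K)$ count the letter $c$ in an interval $K$ of the string. One can select points $(\eta_a,c_a,\xi_a)$ of $\Pi$ with $\eta_1<\eta_2<\cdots$, and intervals $K_1<K_2<\cdots$, so that*
$$E\sum_av(\xi_a)\sqrt{n_{c_a}(K_a)}\ \ge\ b\sqrt t .$$

**Proof:** We first control the repeated letters, then describe the selection, and then estimate its value.

(a) Divide the string into $r$ equal intervals, divide each of these in the same way, and continue for $2h$ generations. An interval of generation $2g$ is a *window of order $g$*. For $g<h$, its $r$ children are its *bands* and its $r^2$ grandchildren are its *cells*.

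For a band $K$, let $\nu_c(K)$ be the largest value of $n_c$ on a cell inside $K$, and put
$$\theta(K)=\sum_c\nu_c(K)/|K|\le1 .$$
A band is *good* if $\theta(K)\ge r^{-1/2}$. A window is *good* if at least $3r/4$ of its bands are good. Let $\beta_g$ be the fraction of windows of order $g$ that are not good.

Choose a position $X$ uniformly. Let $c(X)$ be its letter and let $K^{(l)}$ be the interval of generation $l$ that contains it. Given its band $K$ and its letter $c$, the entropy of its cell is at least $\ln(n_c(K)/\nu_c(K))$. Averaging with weights $n_c(K)/|K|$ gives at least $-\ln\theta(K)$, by Jensen's inequality. Hence
$$\ln z\ge H(X\mid c(X))\ge\sum_{g<h}H\big(K^{(2g+2)}\mid K^{(2g+1)},c(X)\big)\ge\frac{\ln r}8\sum_{g<h}\beta_g .$$
So $\sum_g\beta_g\le h/16$, and the Cauchy–Schwarz inequality gives
$$\sum_{g<h}\sqrt{\beta_g}\le h/4.\tag{5}$$

(b) The selection proceeds in stages $g=0,\dots,h-1$. At stage $g$, some windows of order $g$ *own* disjoint open subintervals of $(0,1)$. Initially the whole string owns $(0,1)$. Let $\lambda(Y)$ be the length owned by window $Y$, or $0$ if it owns nothing.

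Let $Y$ be a good window with $\lambda=\lambda(Y)>0$. Divide its interval into $r$ equal parts and match them, in order, with its bands. For each good band $K$ among the middle $r/2$, inspect all $(\eta,c,\xi)$ with $\eta$ in the matching part and
$$\xi\le\frac{D\,\nu_c(K)}{\lambda\,\theta(K)\,|K|}.\tag{6}$$
If the inspections for $Y$ find points of $\Pi$, select one of them, say $(\eta,c,\xi)$. Pair it with a cell of its band $K$ on which $n_c=\nu_c(K)$. That cell owns nothing. The cells of $Y$ to its left share the part of the interval left of $\eta$, equally and in order. The cells to its right share the other part in the same way.

If nothing is found, or if $Y$ is not good, all $r^2$ cells share the interval of $Y$ equally and in order. By construction, the paired cells are disjoint and occur in the same order as the selected points.

Suppose that a point is selected, at relative position $\rho\in[1/4,3/4]$ in the interval of $Y$. Let $\alpha$ and $\alpha'$ be the fractions of the cells of $Y$ to the left and right of its cell. Then
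$$\alpha+\alpha'=1-r^{-2},\qquad|\alpha-\rho|\le1/r,\qquad|\alpha'-(1-\rho)|\le1/r .$$
So every other cell receives a length between $\lambda/(2r^2)$ and $2\lambda/r^2$. The inequality $2\sqrt{\alpha\rho}\ge\alpha+\rho-(\alpha-\rho)^2/\rho$ and its analogue for $\alpha'$ and $1-\rho$ give
$$\sum_{\text{cells }Y'}\sqrt{\lambda(Y')}=r\sqrt\lambda\,\Big(\sqrt{\alpha\rho}+\sqrt{\alpha'(1-\rho)}\Big)\ge(1-5r^{-2})\,r\sqrt\lambda .$$
The length bounds and this lower bound also hold when nothing is selected.

Consequently the sum of $r^{-g}\sqrt{\lambda(Y)}$ over all windows of order $g$ is at least $1-5h/r^2\ge1/2$. By Cauchy–Schwarz, the $\beta_gr^{2g}$ windows that are not good contribute at most $\sqrt{\beta_g}$. Thus, for every outcome,
$$\sum_{Y\text{ good, of order }g}r^{-g}\sqrt{\lambda(Y)}\ge\tfrac12-\sqrt{\beta_g}.\tag{7}$$

(c) Consider a good window $Y$ of order $g$ that owns length $\lambda>0$. We have $D^{-2}\le(2r^2)^{-h}\le\lambda\le1$ and $\nu_c(K)\le\theta(K)|K|\le zD$. So when the right side of (6) is nonzero, it lies in $[1/z,D^3]$.

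At each inspected $\eta$, the pairs $(c,\xi)$ satisfying (6) therefore have measure exactly $1/\lambda$. Earlier inspections at this $\eta$ were made by ancestors of $Y$, and they covered measure at most
$$\lambda^{-1}\sum_{l\ge1}(2/r^2)^l\le1/(2\lambda).$$
At least $r/4$ bands are inspected, so the newly inspected region has measure at least $(\lambda/4)/(2\lambda)=1/8$. Given the earlier stages, a point is thus selected with probability at least $1-e^{-1/8}\ge1/9$.

Since $|K|=tDr^{-2g-1}$, inequality (6) shows that this point contributes
$$v(\xi)\sqrt{\nu_c(K)}\ge\sqrt{D^2\lambda\,\theta(K)|K|}\ge\sqrt{D^3t}\;r^{-3/4}\,r^{-g}\sqrt\lambda .$$
By (5) and (7), the expected total is at least
$$\frac19\sqrt{D^3t}\;r^{-3/4}\cdot\frac h4=\frac{r^{5/4}}{576}\sqrt{D^3t}.$$
For large $r$ this exceeds $r^{6/5}\sqrt{2\ln r}\,\sqrt{D^3t}=b\sqrt t$. ■

We next describe the instances. A *word* is a list $W=(U_1,\dots,U_{|W|})$ of sets of jobs. It defines a symmetric instance with $|W|$ machines that satisfies (1). Processing times and initial setups are zero. For $j,k\in J$, the setup $s_{ijk}$ is $1$ if $U_i$ contains exactly one of $j,k$, and $0$ otherwise.

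A sequence $\sigma$ *enters* $U$ at position $t$ if $\sigma_t\in U$ and $\sigma_{t-1}\notin U$. For a set $T$ of positions, let $\mathrm{val}(W,T)$ be the largest $q$ for which there are $t_1<\dots<t_q$ in $T$ and $i_1\le\dots\le i_q$ such that $\sigma$ enters $U_{i_a}$ at $t_a$ for each $a$. We omit $T$ when it contains all positions. Under concatenation,
$$\mathrm{val}(WW',T\cup T')\ge\mathrm{val}(W,T)+\mathrm{val}(W',T')\qquad\text{if }T<T'.\tag{8}$$

**Lemma 4** *In the instance defined by $W$, every sequence has $C(\sigma)\ge\mathrm{val}(W)-1$. If each $U_i$ is a possibly empty interval of $J$ and $A_i\ge3$, then $L_A\le2$.*

**Proof:** The first claim follows from (2), as only an entry at position $1$ is free of charge. For the second, let $y_{ij}\in\{0,1,2\}$ be the setup time that machine $i$ accumulates up to job $j$ along $(1,\dots,n)$. With $C_{\max}=2$, the times $y_{ij}$ are feasible on machine $i$ for this sequence, and the times $2-y_{ij}$ are feasible for its reverse. The midpoint has the same $x$ on all machines and has all starting times equal to $1$. It therefore lies in $Q_A$. ■

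The next lemma turns an estimate for each fixed sequence into one that holds for all sequences at once.

**Lemma 5** *Let $\Gamma$ be a random word whose sets always cover at most $N$ jobs in total. Let $W$ be the concatenation of $G\ge144N^2n\ln(3n)$ independent copies of $\Gamma$. With probability at least $1-1/n$, the following holds for all sequences $\sigma$ and all nonempty position sets $T_1<\dots<T_g$. If*
$$\Pr[\mathrm{val}(\Gamma,T_a)>0]\le g/G\ \text{ for all }a\qquad\text{and}\qquad\mu:=\sum_aE\,\mathrm{val}(\Gamma,T_a)\ge1,$$
*then $\mathrm{val}(W)\ge\mu G/(24g)$.*

**Proof:** Fix $\sigma$ and sets satisfying the hypotheses; note that $g\le n\le G$. Form $g$ consecutive rounds of $q=\lfloor G/g\rfloor$ copies. Let $X_{a'a}$ be the largest value on $T_a$ of a copy in round $a'$. Counting only the outcomes in which exactly one copy has positive value gives
$$EX_{a'a}\ge q(1-1/q)^{q-1}E\,\mathrm{val}(\Gamma,T_a)\ge(q/e)\,E\,\mathrm{val}(\Gamma,T_a).$$
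So $X=\sum_{a',a}X_{a'a}$ has mean at least $gq\mu/e\ge\mu G/6$.

The values of one copy on the disjoint sets $T_a$ add up to at most $N$. Changing a copy therefore changes $X$ by at most $N$. By Lemma 3,
$$\Pr[X<\mu G/12]\le e^{-G/(72N^2)}\le(3n)^{-2n}.$$
There are at most $n!\,3^n\le(3n)^n$ choices of $\sigma$ and the sets, so a union bound applies. If $X\ge\mu G/12$, one of the $2g-1$ diagonals $a'-a=\text{constant}$ has sum at least $\mu G/(24g)$. Apply (8) along that diagonal. ■

Put $V=D^{2h}$. The jobs will be placed in a number of complete $D$-ary trees of height $h$, with $zV$ jobs at each leaf. Each tree then holds $N=zVD^h$ jobs. We identify a node with the set of jobs below it, and we number the jobs so that every node is an interval.

Given $\sigma$, a *block of height $0$* is a set of $V$ positions whose jobs lie in one leaf. A *block of height $l$* is a union of $D$ blocks $T_1<\dots<T_D$ of height $l-1$ whose jobs all lie in one node of height $l$. It has $VD^l$ positions. A node of height $l$ therefore accommodates at most $z$ disjoint blocks of height $l$.

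For a node $u$ of height $l$ and an integer $1\le k\le D^{2(h-l)}$, define a random word $W(u,k)$ as follows.

- If $u$ is a leaf, choose $zk$ of its jobs uniformly, list them as singletons, and repeat this list $zk$ times.
- Otherwise, take a fresh copy of $\Pi$. For its points $(\eta,c,\xi)$, in increasing order of $\eta$, concatenate independent words $W(u_c,k\,v(\xi))$, where $u_c$ is the $c$-th child of $u$.

**Lemma 6** *We have $E|W(u,k)|\le z^2k^2\kappa^l$. For any fixed $\sigma$, if $T$ is a union of blocks $T_1<\dots<T_t$ of height $l$ in $u$, then*
$$E\,\mathrm{val}(W(u,k),T)\ge k\,b^l\sqrt t .$$

**Proof:** The length bound follows from (4) by induction.

At a leaf, the expected number of chosen jobs that occupy positions in $T$ is $tk\ge k\sqrt t$. Each of them can be matched in its own repetition of the list.

For $l>0$, the set $T$ consists of $tD$ successive blocks of height $l-1$. Record for each the child of $u$ that contains its jobs. This gives a string as in Proposition 2. Condition on $\Pi$, and consider a selected point $(\eta,c,\xi)$ with its interval $K$. By induction, its word has expected value at least $k\,v(\xi)\,b^{l-1}\sqrt{n_c(K)}$ on the blocks of $K$ that lie in $u_c$. Add these contributions using (8), and then average over $\Pi$. ■

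**Theorem 3** *There is a constant $c_1>0$ such that, for every sufficiently large $m$, some symmetric $m$-machine instance satisfying (1) has*
$$L_A\le2\qquad\text{and}\qquad C^*\ge\sqrt m\;e^{c_1\psi(m)}.$$
*Its processing times are zero and its setup times are $0$ or $1$.*

**Proof:** Put $\Lambda=\lceil z\kappa^{h/2}\rceil$, so that $\ln(N\Lambda)=\Theta(r^4\ln r)$. Take the largest multiple $r$ of $128$ with $(N\Lambda)^{12}\le m$. Then $\ln m=\Theta(r^4\ln r)$, and hence
$$\ln w=\Theta(r^2\ln r)=\Theta(\psi(m)).\tag{9}$$
Let $f=\lfloor\sqrt{m/(h+5)}/\Lambda\rfloor$ and use $2f\Lambda$ trees. There are $n=2f\Lambda N$ jobs and $M_l=2f\Lambda D^{h-l}$ nodes of height $l$. For large $m$ we have $f\ge(N\Lambda)^4$, and therefore $f^2\ge144N^2n\ln(3n)$.

We draw $h+2$ words.

- For $0\le l\le h$, the word $W_l$ lists $(f\Lambda)^2$ independent uniform nodes of height $l$.
- The word $W_*$ concatenates $f^2$ independent words $W(u,1)$, each with its own uniformly random root $u$.

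By Lemma 6 and Markov's inequality, $|W_*|\le4(f\Lambda)^2$ with probability at least $3/4$. As $(h+2)/n<3/4$, we can fix an outcome in which this holds and all $h+2$ words satisfy the conclusion of Lemma 5. Their total length is at most $(h+5)(f\Lambda)^2\le m$. Concatenate them and append empty sets to obtain a word $W$ of length $m$. Lemma 4 gives $L_A\le2$.

We claim that $\mathrm{val}(W)\ge wf\Lambda/24$ for every sequence $\sigma$.

*Case 1: For some $l$, the sequence enters nodes of height $l$ at least $w^2M_l$ times.*

Split the first $w^2M_l$ such positions into $g=wf\Lambda$ successive sets of size $2wD^{h-l}$. A uniform node of height $l$ is entered within a given set with probability at most $2wD^{h-l}/M_l=g/G$, where $G=(f\Lambda)^2$. Also $\mu=w^2$. Lemma 5 gives $\mathrm{val}(W_l)\ge wf\Lambda/24$.

*Case 2: For every $l$, there are fewer than $w^2M_l$ such entries.*

A *run of height $l$* is a maximal interval of positions whose jobs lie in one node of height $l$. There are fewer than $w^2M_l$ of them. In each run of height $0$, group successive positions into blocks of $V$. Then, for $l=1,\dots,h$, group the successive blocks of height $l-1$ within each run of height $l$, taking $D$ at a time. Discard the remainders.

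At height $l$ this discards fewer than $w^2M_lVD^l=n/w^2$ positions. Since $w^2\ge2(h+1)$, at least half of all positions end up in blocks of height $h$. These blocks are linearly ordered, and at least $f\Lambda$ trees contain one.

Choose one block from each of $f\Lambda$ trees, and merge these into $g=f$ successive sets of $\Lambda$ blocks. A copy of $W(u,1)$ with a uniform root has positive value on a given set with probability at most $1/(2f)\le g/G$, where now $G=f^2$. Lemma 6 gives $\mu\ge b^h/2$, so Lemma 5 gives $\mathrm{val}(W_*)\ge fb^h/48$. Finally,
$$b^h=r^{h/5}\kappa^{h/2}\ge\frac{r^{h/5}\Lambda}{2z}\ge2w\Lambda,$$
because $r^{h/5}\ge4w^5$. This proves the claim.

By Lemma 4,
$$C^*\ge\frac{w\sqrt m}{48\sqrt{h+5}}-1 .$$
The theorem follows from (9), since $\ln h=O(\ln\ln m)$. ■

**Corollary 1** *On symmetric instances satisfying (1), the gap of model A is $\sqrt m\,\exp(\Theta(\sqrt{\log m\log\log m}))$.*

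**Proof:** Combine Theorems 2 and 3. ■

Thus the polynomially computable bound $\bar L$ has the same worst-case behavior as the exact one-machine hulls, up to the constant in the exponent. Theorem 3 limits what these hulls can certify. It is not a hardness result, and it leaves room for inequalities that use the setup times of many machines together.

## 6 Results for Formulation B

In model A, the average of a sequence and its reverse still records which jobs are adjacent. In model B, this average is always $(\frac12,\dots,\frac12)$, the center of the symmetry used in Lemma 3 of [11]. The machines can therefore agree on $x$ while following unrelated sequences. The next theorem measures the resulting loss. Its upper bound is the classical serpentine argument for short paths in a cube (cf. Few [3]).

**Theorem 4** *Every symmetric instance satisfying (1) has*
$$C^*\le(4n^{1-1/m}+m+1)L_B .$$
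*If $q=\lfloor n^{1/m}\rfloor\ge2$, some such instance has $C^*\ge(q^{m-1}/m)L_B>0$. Hence, for fixed $m\ge2$, the gap of model B on these instances is $\Theta(n^{1-1/m})$.*

**Proof:** (a) By Lemma 1, each machine $i$ has a sequence of load at most $L_B$. Let $\phi_i(j)\in[0,L_B]$ be the setup time accumulated up to job $j$ along it. Symmetry and (1) give $s_{ijk}\le|\phi_i(j)-\phi_i(k)|$.

Divide $[0,L_B]^m$ into $q^m\le n$ equal cubes, numbered so that consecutive cubes share a facet. Order the jobs by the number of a cube containing $(\phi_1(j),\dots,\phi_m(j))$. A step from cube $a$ to cube $a'\ge a$ has setup time at most $(a'-a+1)L_B/q$ on every machine. So the setups between jobs contribute at most $2nL_B/q\le4n^{1-1/m}L_B$ to (2). The processing times and the initial setup contribute at most $(m+1)L_B$.

(b) Place the jobs at the points of $\{0,\dots,q-1\}^m$, using every point at least once. Let $\phi_i(j)$ now be the $i$-th coordinate of job $j$, and put $s_{ijk}=|\phi_i(j)-\phi_i(k)|$. Processing times and initial setups are zero.

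With $C_{\max}=q-1$, the set $S_B^i$ contains a sequence sorted by $\phi_i$, with $y_{ij}=\phi_i(j)$. It also contains the reverse sequence, with $y_{ij}=q-1-\phi_i(j)$. At the midpoint, every $x_{jk}$ equals $1/2$ and every starting time equals $(q-1)/2$, whatever $i$ is. Thus $L_B\le q-1$.

On the other hand, every sequence moves between distinct grid points at least $q^m-1$ times. Each such move costs at least $1$ on some machine. So some machine has load at least $(q^m-1)/m\ge q^{m-1}(q-1)/m$. Finally, $L_B>0$ by part (a). ■

For two machines and symmetric setups, model A is therefore always within a factor of $2$, whereas the gap of model B grows like $\sqrt n$ even with every facet of the linear ordering polytope included.
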